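# HOW MANY DERIVATIVES CAN SHORT MULTIWAVELETS RECOVER?

Claude

*Autonomous unpublished manuscript*

SUMMARY. The vaguelette–vaguelette estimator of Efromovich (2001) recovers a signal and its first derivative from one set of shrunken biwavelet coefficients. This article determines how far that mechanism extends when all analysis and synthesis scaling functions are supported on $[-1,1]$ and all wavelets on $[-1,2]$. For every $r\ge2$ we construct a family of multiplicity $r$ that carries $r$ derivatives, and no such family carries more. If the Riesz constants must also stay bounded as the number $m$ of derivatives grows, then a multiplicity of order $m\ln m$ is necessary and sufficient. For periodic signals in Gaussian white noise, both constructions give a blockwise estimator whose derivatives mimic the oracle simultaneously, up to a constant factor and a parametric remainder.

*AMS subject classification.* Primary 42C40; secondary 62G05.

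*Key words and phrases.* Biorthogonal multiwavelets, cristina family, derivative estimation, lower bound, oracle inequality, Riesz constant, short support.

## 1. Introduction

Efromovich (2001) argued that recovery of a derivative is a problem where multiwavelets repay their extra complexity. His tool was the cristina family of biwavelets, which has three attractive properties. The derivative of a wavelet from the family is another wavelet from the family. Both analysis and synthesis use functions of very short support. Finally, the bases are close to orthonormal, so a risk computed from coefficients is close to the integrated risk. He proved that the Efromovich–Pinsker (EP) estimator then mimics its oracle for derivatives of orders $0$ and $1$.

Can higher derivatives be recovered without lengthening the support? How many streams of coefficients does this take? Can the bases remain well conditioned?

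An example indicates the answers. Consider quartic splines with simple knots at $l$, $l+1/2$, $l+3/4$ and $l+7/8$, where $l\in\mathbb Z$. They are generated by four functions supported on $[-1,1]$, and four differentiations turn them into step functions. We shall see that each of the five spaces met along the way has a refinable, square integrable dual, also supported on $[-1,1]$. Thus four streams carry four derivatives, and a fifth is impossible. The same holds with any $r\ge2$ in place of four.

These extremal families cannot stay well conditioned, since their Riesz constants must grow exponentially in $r$. Bounded constants for $m$ derivatives cost an extra factor of order $\ln m$ in the number of streams.

Section 2 gives definitions and reviews earlier work. Sections 3 and 4 state the results on existence and stability. Section 5 applies them to the EP estimator. Proofs are in the Appendix.

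## 2. Review of Known Families Related by Differentiation

A *pair of multiplicity $r$* consists of two real, compactly supported $r$-vectors $\Phi,\tilde\Phi$ of functions in $L_2(\mathbb R)$ whose integer translates are biorthogonal. Each vector is refinable, that is, it is a finite matrix combination of its own copies at the arguments $2x-l$. The pair defines the projector
$$Pg=\sum_l\langle g,\tilde\Phi(\cdot-l)\rangle\cdot\Phi(\cdot-l).$$
Its version at scale $2^{-j}$ is $P_j$. Sobolev spaces are denoted by $H^s$.

A *chain of length $m$* consists of pairs $(\Phi^\nu,\tilde\Phi^\nu)$, $\nu=0,\dots,m$, with $\Phi^\nu\in H^{m-\nu}$, and compactly supported wavelet $r$-vectors $\Psi^\nu,\tilde\Psi^\nu$. The dyadic dilates and translates of $\Psi^\nu$ and $\tilde\Psi^\nu$ must be dual Riesz bases of $L_2(\mathbb R)$, with
$$(P^\nu_1-P^\nu_0)g=\sum_l\langle g,\tilde\Psi^\nu(\cdot-l)\rangle\cdot\Psi^\nu(\cdot-l).\tag{2.1}$$
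For $\nu<m$ and $g\in H^1_{loc}$ we require
$$(P^\nu g)'=P^{\nu+1}g',\qquad(\Psi^\nu)'=\Psi^{\nu+1},\qquad(\tilde\Psi^{\nu+1})'=-\tilde\Psi^\nu.\tag{2.2}$$
So a wavelet series is differentiated $\nu$ times by multiplying its level $j$ coefficients by $2^{j\nu}$ and changing the synthesis filter.

The chain is *short* if all scaling functions are supported on $[-1,1]$ and all wavelets on $[-1,2]$. Its *Riesz constant* $\kappa$ is the least number such that, for every $\nu\le m$, the basis $\{u_i\}$ generated by $\Psi^\nu$ and normalized in $L_2$ satisfies
$$\kappa^{-2}\sum c_i^2\le\Big\|\sum c_iu_i\Big\|^2\le\kappa^2\sum c_i^2 .$$

Relation (2.2) is due to Lemarié-Rieusset (1992) for uniwavelets, where each step lengthens the dual scaling function. Plonka and Strela (1998) study the corresponding transformations of matrix filters.

The closest earlier work is Lakey, Massopust and Pereyra (1998). They obtained the cristina family by smoothing and roughening the biwavelets on $[-1,1]$ of Hardin and Marasovich (1999). The case $r=2$ of our existence theorem is essentially their example.

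Donovan, Geronimo and Hardin (1996) showed that arbitrary smoothness is compatible with support $[-1,1]$ if the multiplicity is increased enough. When the multiplicity is kept small, the difficulty lies in the dual. For instance, the dual of the Hermite cubics in Dahmen, Han, Jia and Kunoth (2000) is supported on $[-2,2]$. We know of no earlier short chain with $m=r\ge3$.

## 3. Short Chains of Maximal Length

THEOREM 1. *Let $r\ge2$. A short chain of multiplicity $r$ and length $m$ exists if and only if $m\le r$. For $m=r\ge4$, the components of $\Phi^\nu$ can be taken to be splines of degree $r-\nu$ with simple knots at $l+1-2^{-i}$, where $l\in\mathbb Z$ and $0\le i<r$.*

Necessity follows from a classical argument on polynomial reproduction. The new assertion is that this bound is attained even though all $r+1$ dual vectors must be short, refinable and square integrable.

Let us explain the idea. The knots above accumulate at the right end of each unit cell. We find an oscillating step function whose inner product with any such spline depends only on the derivatives of the spline at the *left* end of the cell. Its contractions toward the left end share this property, and they preserve refinability. This produces nearly all the dual functions from a single equation. The last one is found by solving a linear system.

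## 4. Stability of a Chain

In this section $c$ and $C$ are absolute positive constants.

THEOREM 2. *(a) Every short chain of multiplicity $r$ and length $m\ge4$ satisfies*
$$\kappa^2\ge\frac{c}{r}\exp\{c\,m\,e^{-Cr/m}\}.\tag{4.1}$$
*(b) If $m\ge2$ and $r\ge Cm\ln m$, there is a short chain of multiplicity $r$ and length $m$ with $\kappa\le C$. Its member $\nu=0$ is orthonormal.*

By (4.1), $\kappa$ grows exponentially when $r=m$. It also tends to infinity when $r\le c_1m\ln m$ with a small absolute constant $c_1$. Hence $m\ln m$ is the exact order of the multiplicity needed for bounded Riesz constants.

## 5. Asymptotic Properties of the EP Estimator Based on a Chain

Consider the filtering model $dY(t)=f(t)dt+n^{-1/2}dW(t)$, $0\le t\le1$, where $f$ is periodic. Periodize a chain of length $m$ constructed in the proof of Theorem 1 or Theorem 2(b).

For each stream and each level $j\ge0$, divide the $2^j$ wavelet coefficients into blocks $T$ of at least $\min(2^j,Aj)$ elements. Let $\theta_T$ and $y_T=\theta_T+\xi_T$ be the true and empirical coefficient vectors for $\nu=0$, and put $\sigma_T^2=E|\xi_T|^2$. The EP estimator $\hat f$ and the oracle $\hat f^*$ keep the scaling coefficients of level $0$ and multiply $y_T$ by
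$$\hat\lambda_T=\Big(1-\frac{\sigma_T^2}{|y_T|^2}\Big)I(|y_T|^2>8\sigma_T^2)\qquad\text{and}\qquad\lambda_T^*=\frac{|\theta_T|^2}{|\theta_T|^2+\sigma_T^2},$$
respectively.

THEOREM 3. *There are $A$ and $C'$, depending only on the chain, and an absolute constant $C$ such that for all $\nu\le m$ and all periodic $f\in H^\nu$,*
$$E\|\hat f^{(\nu)}-f^{(\nu)}\|^2\le C\kappa^4E\|\hat f^{*(\nu)}-f^{(\nu)}\|^2+C'n^{-1}.\tag{5.1}$$
*Here $\|\cdot\|$ is the norm of $L_2[0,1]$. On a periodic Hölder ball of order $\alpha$, with $\nu<\alpha\le m+1$, the left side is uniformly $O(n^{-2(\alpha-\nu)/(2\alpha+1)})$.*

This is the usual minimax rate. With $r$ streams, one estimator attains it for every order $\nu\le r$. With the chains of Theorem 2(b), the leading factor in (5.1) does not depend on the number of derivatives.

## Conclusion

With short support, the vaguelette–vaguelette approach has two thresholds. For $m\ge2$ derivatives it becomes possible at multiplicity exactly $m$, and uniformly stable at multiplicity of order $m\ln m$. We have not optimized the constants in Theorem 2, and we do not claim symmetry for the new families.

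## Appendix

PROOF OF THEOREM 1.

*Necessity.* We use the standard zooming argument; compare Cavaretta, Dahmen and Micchelli (1991). If $m>r$, then $\Phi=\Phi^0\in C^r$. Let $U$ be the finite-dimensional space spanned by the restrictions to $[-1,1]$ of the translates of its components.

Fix a component $\phi$. For each $k\le r$ there is a dyadic point $x_0$ with $\phi^{(k)}(x_0)\ne0$. By refinability, $\phi(x_0+2^{-j}\cdot)\in U$ for large $j$. Subtract the Taylor polynomial of degree $k-1$, multiply by $2^{jk}$ and let $j\to\infty$. By induction, $U$ contains $1,x,\dots,x^r$.

Thus the vectors $(u(0),\dots,u^{(r)}(0))$, $u\in U$, fill $\mathbb R^{r+1}$. Only the $r$ untranslated components contribute to these vectors, which is a contradiction.

*A criterion for existence.* It suffices to treat $m=r$. Put $p=r+1$. For $f\in L_2[0,1]$ write $f=[f_0,f_1]$, where $f_0(x)=f(x/2)$ and $f_1(x)=f((1+x)/2)$. Call a space *refinable* if it contains both halves of each of its elements. Put
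$$\mu_k(f)=\int_0^1kx^{k-1}f(x)dx,\qquad\mu=(\mu_1,\dots,\mu_r).$$
Then
$$2^k\mu_k(f)=\mu_k(f_0)+\sum_{i=1}^k\binom ki\mu_i(f_1).\tag{A.1}$$
Define the jet $J_ls\in\mathbb R^r$ by $(J_ls)_k=s^{(k-1)}(l)/k!$. It lists the Taylor coefficients of $s(l+x)$ in the basis $kx^{k-1}$.

Let $\mathcal E\ni1$ be a refinable space of dimension $r$ on which $\mu$ is injective. Let $\mathcal H=\{s\in H^r[0,1]:s^{(r)}\in\mathcal E\}$. If $s\in\mathcal H$ and $J_0s=J_1s=0$, integration by parts gives $\mu(s^{(r)})=0$, so $s=0$. Hence $(J_0,J_1)$ is a bijection from $\mathcal H$ to $\mathbb R^{2r}$. Define $\eta,\eta'\in\mathbb R^r$ by
$$\int_0^1s=\eta\cdot J_0s+\eta'\cdot J_1s,\qquad s\in\mathcal H.$$

The following lemma is proved after the constructions.

LEMMA 1. *Let $v\in\mathbb R^r$ satisfy*
$$\eta\cdot v=0,\qquad\eta'\cdot v\ne0,\qquad\sum_kv_k\ne0.\tag{A.2}$$
*Let $\mu$ map a space $\mathcal G\subset L_2[0,1]$ bijectively onto $v^\perp$. Assume that $\mathcal F=\mathrm{span}\{1\}+\mathcal G$ is refinable and that*
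$$\langle s,g\rangle=\mu(g)\cdot J_0s,\qquad s\in\mathcal H,\ g\in\mathcal G.\tag{A.3}$$
*Assume also that the elements of $\mathcal E$ and $\mathcal F$, extended by zero, lie in $H^\epsilon$ for some $\epsilon>0$. Then there is a short chain of multiplicity and length $r$ in which $P^\nu$, acting on locally square integrable functions, has range*
$$V^\nu=\{g\in H^{r-\nu}_{loc}:\ g^{(r-\nu)}(l+\cdot)|_{[0,1]}\in\mathcal E\ \text{ for all }l\in\mathbb Z\}.$$

*Construction for $r\ge4$.* Put $x_j=1-2^{-j-1}$ for $j\ge-1$. Let $\mathcal E$ consist of the step functions with breakpoints $x_0,\dots,x_{r-2}$. It is refinable. A nonzero element has at most $r-1$ sign changes, so $\mu$ is injective on $\mathcal E$.

Call $g$ *one-sided* if it is orthogonal to $(x-x_j)_+^r$ for all $j\ge-1$. Such a function satisfies (A.3). Also, $[g_0,g_1]$ is one-sided exactly when $g_1$ is one-sided and $\mu_p([g_0,g_1])=0$.

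*Step 1: one such function.* For $|\lambda|<1$ let $S_k(\lambda)=\sum_{j\ge0}\lambda^jx_j^k$. Then
$$S_{k+1}(\lambda)=S_k(\lambda)-\tfrac12S_k(\lambda/2),\tag{A.4}$$
$$S_1=\frac1{(1-\lambda)(2-\lambda)},\qquad\frac{S_2}{S_1}=\frac{2+\lambda}{4-\lambda},\qquad\frac{S_3}{S_2}=\frac{8+12\lambda+\lambda^2}{(2+\lambda)(8-\lambda)}.$$
So $S_1$ and $S_2$ are positive on $(-1,0]$, and $S_3$ vanishes at $\lambda_3=2\sqrt7-6\in(-1,0)$. If $\lambda_k$ is the largest negative zero of $S_k$, then (A.4) gives $S_{k+1}(\lambda_k)<0<S_{k+1}(0)$. Hence $\lambda_3<\lambda_4<\dots<0$.

Take $\lambda=\lambda_p$ and let $f=\lambda^j$ on $(x_{j-1},x_j)$, $j\ge0$. Then $f=[1,\lambda f]$ and $\mu_k(f)=(1-\lambda)S_k(\lambda)$. Thus $\mu_p(f)=0$, and $f$ is one-sided by self-similarity. All coordinates of $\gamma=\mu(f)$ are positive, and
$$\frac{\gamma_2}{\gamma_1}<\frac12,\qquad\frac{\gamma_3}{\gamma_2}<\frac12,\qquad\vartheta:=\frac{\gamma_2-\gamma_3}{\gamma_1-\gamma_2}=\frac{4+\lambda}{8-\lambda}<\frac12.\tag{A.5}$$

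*Step 2: the vectors $\eta$ and $\eta'$.* The set $X=\{0,x_0,\dots,x_{r-2},1\}$ has $p$ points. Let $\pi_k(X)$ be the average product of $k$ distinct points of $X$.

Consider the linear functional on polynomials of degree at most $p$ that sends $(x-y)^p$ to $\prod_{t\in X}(t-y)$ for every $y$. This is the polar form of Ramshaw (1989). It sends $x^k$ to $\pi_k(X)$ and $(x-1)^k$ to $(-1)^k\pi_k(1-X)$. It annihilates $(x-t)^p$ for $t\in X$. So it takes the same value on the first and last polynomial pieces of a primitive of any $s\in\mathcal H$. This gives
$$\eta_k=\pi_k(X),\qquad\eta_k'=(-1)^{k-1}\pi_k(1-X).$$

We claim that
$$\frac{\eta_2}{\eta_1}\ge\frac12,\qquad\frac{\eta_3}{\eta_2}\ge\frac12,\qquad\frac{\eta_2-\eta_3}{\eta_1-\eta_2}\ge\frac12.\tag{A.6}$$
Draw $t_1,t_2,t_3$ from $X$ without replacement. The three ratios equal $E(wt_3)/Ew$ with $w=t_1$, $t_1t_2$ and $t_1(1-t_2)$. Moreover $E(t_3\mid t_1,t_2)\ge(r-3)/(r-1)$, which proves (A.6) for $r\ge5$. For $r=4$ it follows from $(\eta_1,\eta_2,\eta_3)=(80,46,23)/128$.

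*Step 3: further one-sided functions.* For $\tau_1,\dots,\tau_{r-3}\in(-1,1)$, let $g_i$ be the bounded solution of $g_i=[f+\tau_ig_i,0]$. By (A.1), $\mu_k(g_i)=\mu_k(f)/(2^k-\tau_i)$. In particular $g_i$ is one-sided.

Let $\mathcal G_0=\mathrm{span}\{f,g_1,\dots,g_{r-3}\}$ and $N=\mu(\mathcal G_0)$. Define the $r\times r$ matrix $Z_{ki}=\binom pi-\binom ki$, and let $\mathbf 1=(1,\dots,1)$. We show that the $\tau_i$ can be chosen so that
$$N+ZN=N+\mathrm{span}\{\eta,\eta'\}=N+\mathrm{span}\{\eta,\mathbf 1\}=\mathbb R^r.\tag{A.7}$$

The space $N$ is spanned by $\gamma$ and the vectors with coordinates $\gamma_k\prod_{1\le l\le r,\,l\ne k}(2^l-\tau_i)$. These are polynomials in $\tau_i$, so they make sense for all real $\tau_i$. Each condition in (A.7) says that some minor is nonzero. It is therefore enough to verify (A.7) at one point of $\mathbb R^{r-3}$, for it then holds almost everywhere.

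Take $\tau_i=2^{i+3}$. Then $N$ is spanned by $\gamma$ and the coordinate vectors $e_4,\dots,e_r$, so the last two conditions concern only the coordinates $k=1,2,3$.

On these coordinates $\gamma_k/\eta_k$ strictly decreases, by (A.5) and (A.6). No combination of $\gamma$ and $\eta$ can therefore have the signs $+,-,+$ of $\eta'$. Hence $\gamma,\eta,\eta'$ are independent there. The third inequalities in (A.5) and (A.6) show that $\gamma,\eta,\mathbf 1$ are independent there too.

Now let $a\perp N+ZN$. Then $a$ is supported on $\{1,2,3\}$. Also $0=(Z^Ta)_4=\binom p4\sum a_k$. Together with $a\cdot\gamma=0$ this gives
$$\sum a_kx^k=\beta x(x-1)(x-\vartheta)$$
for some $\beta$. The entries of $-Z^Ta$ are the coefficients of this polynomial evaluated at $1+x$, namely of $\beta x(1+x)(1-\vartheta+x)$. They share one sign and are orthogonal to the positive vector $\gamma$. So $\beta=0$, and (A.7) is proved.

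*Step 4: the last function.* Fix $\tau_i\in(-1,1)$ satisfying (A.7). For $g,h\in\mathcal G_0$ let $u=[c+g,h]$, with the constant $c$ chosen so that $\mu_p(u)=0$. Then $u$ is one-sided, and (A.1) gives
$$2^k\mu_k(u)=(\mu(g)-Z\mu(h))_k,\qquad k\le r.$$
Since $N+ZN=\mathbb R^r$, we can choose $g$ and $h$ so that $\mu(u)=\eta$.

Put $\mathcal G=\mathcal G_0+\mathrm{span}\{u\}$. By (A.7), $\mu$ maps $\mathcal G$ bijectively onto a hyperplane that contains $\eta$ but neither $\eta'$ nor $\mathbf 1$. This is (A.2). The space $\mathcal F$ is refinable by construction. All the functions have bounded variation, so they lie in $H^\epsilon$ for $\epsilon<1/2$. Lemma 1 applies.

*Construction for $r=2,3$.* Write $g^\circ=[g,0]$. For $r=2$ define $f=e$ by
$$5f=[45-2f,\ -3-2f].$$
For $r=3$ define $f$ and $e$ by
$$173f=[9810-54f+224f^\circ,\ -270-30f],$$
$$57e=[861-16e+24e^\circ,\ -35-28e+56e^\circ].$$

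The map $g\mapsto[a_0g+b_0g^\circ,\ a_1g+b_1g^\circ]$ has squared $L_2$ norm at most $\frac12\sum_i(|a_i|+|b_i|/\sqrt2)^2$. This is below $0.9$ in all three cases, so the solutions exist and are unique. Iteration from zero approximates them at a geometric rate by step functions of mesh $4^{-j}$. Hence they lie in some $H^\epsilon$.

The moments are given in the table below. Indeed, by (A.1) each contraction preserves the closed affine set of functions having the listed moments.

| $r$ | $(\mu_k(f))_{k\le p}$ | $(\mu_k(e))_{k\le p}$ | $v$ | $\tilde v$ | $\eta$ | $\eta'$ |
|---|---|---|---|---|---|---|
| 2 | $(3,1,0)$ | $(3,1,0)$ | $(1,-3)$ | $(1,-3)$ | $(3,1)/6$ | $(3,-1)/6$ |
| 3 | $(30,10,3,0)$ | $(7,3,1,0)$ | $(1,-9,20)$ | $(1,-7,14)$ | $(54,26,9)/96$ | $(42,-14,3)/96$ |

Let $\mathcal G$ have the basis $f$ if $r=2$, and $f,f^\circ$ if $r=3$. Define $\tilde{\mathcal G}$ from $e$ in the same way. Then $\mu$ maps these spaces bijectively onto $v^\perp$ and $\tilde v^\perp$. Let $\mathcal E$ be the reflection about $1/2$ of $\mathrm{span}\{1\}+\tilde{\mathcal G}$. Both $\mathcal E$ and $\mathcal F$ are refinable, and $\mu$ is injective on $\mathcal E$ because $\sum\tilde v_k\ne0$.

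On $\mathrm{span}\{1\}+\tilde{\mathcal G}$ we have $\mu_p=\tilde v\cdot\mu/\sum\tilde v_k$. Apply Taylor's formula to those $s\in\mathcal H$ with $J_0s=0$, and then take $s=kx^{k-1}$. This gives
$$\eta_k'=\frac{\tilde v_{p-k}}{\binom pk\sum_i\tilde v_i},\qquad\eta_k=1-\sum_{i=1}^k\binom ki\eta_i'.$$
These are the last two columns of the table, and (A.2) follows.

It remains to check (A.3). Set
$$K(g,h)=pr\iint g(x)h(y)(x+y-1)_+^{r-1}dx\,dy.$$
Since $K(g,1)=\mu_p(g)$, Taylor's formula reduces (A.3) to $K=0$ on $\mathcal G\times\tilde{\mathcal G}$. Splitting the unit square into quarters gives
$$2^pK(g,h)=K(g_0,h_1)+K(g_1,h_0)+\sum_{k=1}^r\binom pk\mu_k(g_1)\mu_{p-k}(h_1).$$
Write $g_i=c_i+\chi_i$ and $h_i=\tilde c_i+\tilde\chi_i$, with constants $c_i,\tilde c_i$ and with $\chi_i\in\mathcal G$, $\tilde\chi_i\in\tilde{\mathcal G}$. Eliminate $c_0$ and $\tilde c_0$ by means of $\mu_p(g)=\mu_p(h)=0$. We get
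$$2^pK(g,h)=K(\chi_0,\tilde\chi_1)+K(\chi_1,\tilde\chi_0)+\Big\{\sum_{k=1}^r\binom pk\mu_k(\chi_1)\mu_{p-k}(\tilde\chi_1)-2^pc_1\tilde c_1\Big\}.$$

The braces vanish if $g=f^\circ$ or $h=e^\circ$. For $(g,h)=(f,e)$ they equal $(36+36-8\cdot9)/25=0$ when $r=2$. When $r=3$ they equal
$$\frac{4\cdot900\cdot21+6\cdot300\cdot42-16\cdot270\cdot35}{173\cdot57}=0.$$
For basis elements $g$ and $h$, the absolute values of the coefficients of each $\chi_i$ and $\tilde\chi_i$ sum to less than $2$. Since $2^p\ge8$, the maximum of $|K|$ over pairs of basis elements must be zero. Lemma 1 applies again.

*Proof of Lemma 1.*

*The first pair.* An element of $V^0$ is specified by an arbitrary sequence of jets at the integers. Define $\phi_k\in V^0$ by $J_l\phi_k=\delta_{l0}e_k$. It is supported on $[-1,1]$.

For $\alpha\in v^\perp$ let $g_\alpha\in\mathcal G$ satisfy $\mu(g_\alpha)=\alpha$, and extend functions on $[0,1]$ by zero. By (A.2) and (A.3), the function $g^*=1-g_\eta$ on $[0,1]$ represents the functional $\eta'\cdot J_1$ on $\mathcal H$. Write $e_k=\alpha+c\eta'$ with $\alpha\in v^\perp$, and put $\tilde\phi_k=g_\alpha+cg^*(\cdot+1)$. Then $\langle s,\tilde\phi_k\rangle=(J_0s)_k$ on $V^0$, which is biorthogonality.

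The translates of the $\tilde\phi_k$ span the same space as the translates of $\mathcal F$. Since $\mathcal E$ and $\mathcal F$ are refinable, we have a pair supported on $[-1,1]$, and
$$P_1P_0=P_0P_1=P_0.\tag{A.8}$$
The space $V^0$ contains all polynomials of degree at most $r$. Also $g-P^0g$ is orthogonal to $\mathcal F$ on every unit cell.

*The other pairs.* Define $P^\nu g=(P^0G)^{(\nu)}$, where $G$ is any $\nu$-fold primitive of $g$. This is a well defined projector onto $V^\nu$. It commutes with integer shifts and satisfies (A.8) and the first identity in (2.2). On a unit cell, $P^\nu g$ depends only on the values of $g$ on that cell and its two neighbours. We must find short biorthogonal generators for it.

Drop the index $\nu$. Let $V_{\ge a}$ and $V_{\le a}$ consist of the elements of $V$ supported on the indicated half-lines. Splitting the sequence of jets and differentiating shows that $V=V_{\ge0}+V_{\le1}$. Put
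$$M_+=\{Pg:\operatorname{supp}g\subset[1,\infty)\}\subset V_{\ge0},\qquad M_-=\{Pg:\operatorname{supp}g\subset(-\infty,0]\}\subset V_{\le1}.$$

We claim that $M_+\cap M_-=\{0\}$. Let $Pg_+=Pg_-$ be a common element; it is supported on $[0,1]$. Choose primitives $G_\pm$ supported on the same half-lines as $g_\pm$, and let $s_\pm=P^0G_\pm$ on $[0,1]$. Then $J_0s_+=0$, $J_1s_-=0$, and both functions are orthogonal to $\mathcal F$. By (A.3), $J_0s_-=cv$ for some $c$.

The difference $s_--s_+$ is a polynomial of degree less than $r$, so it equals $c\sum v_kkx^{k-1}$. Its integral is zero, and (A.2) gives $c=0$. Thus $s_-=0$, which proves the claim.

We can therefore enlarge $M_\pm$ to obtain $V=\mathcal A\oplus\mathcal B$ with $M_+\subset\mathcal A\subset V_{\ge0}$ and $M_-\subset\mathcal B\subset V_{\le1}$. Let $\mathcal A_l$ and $\mathcal B_l$ be the translates by $l$. Since $V_{\ge1}\subset M_+$ and $V_{\le0}\subset M_-$, we have $\mathcal A_{l+1}\subset\mathcal A_l$ and $\mathcal B_l\subset\mathcal B_{l+1}$. So the projections $Q_l$ onto $\mathcal A_l$ along $\mathcal B_l$ satisfy $Q_lQ_k=Q_{\max(l,k)}$.

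The operators $R_l=(Q_{l-1}-Q_l)P$ have the following properties.

- They are mutually annihilating projectors.
- The range of $R_l$ is $\mathcal A_{l-1}\cap\mathcal B_l$, whose elements are supported on $[l-1,l+1]$.
- $R_l$ annihilates every function that vanishes on $[l-1,l+1]$, because $M_+\subset\mathcal A$ and $M_-\subset\mathcal B$.
- $\sum_{l=a}^bR_lg=Pg$ on $[a,b]$.

On $L_2[-1,1]$ the operator $P$ is bounded and of finite rank, hence so is $R_0$. Thus $R_0g=\langle g,\tilde\Phi^\nu\rangle\cdot\Phi^\nu$ for vectors supported on $[-1,1]$ whose translates are biorthogonal. They are refinable by (A.8).

The number of components is the dimension of the space of 1-periodic elements of $V^\nu$, and this is $r$. For $\nu=r$ that is immediate. For $\nu<r$, the derivative of order $r-\nu$ maps this space onto the mean-zero part of $\mathcal E$, and its kernel consists of the constants.

*Wavelets.* We use a stable completion in the sense of Carnicer, Dahmen and Peña (1996). Put $\Psi^0=(I-P^0)\Phi^0(2\cdot-1)$, which is supported on $[-1,2]$. Matching jets at the integers gives a unique decomposition
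$$P_1^0g=s+\sum_ld_l\cdot\Phi^0(2\cdot-2l-1),\qquad s\in V^0.$$
Here $d_l$ depends only on the jets of $P_1^0g$ at $l$, $l+1/2$ and $l+1$. So $d_l=\langle g,\tilde\Psi^0(\cdot-l)\rangle$ with $\tilde\Psi^0$ supported on $[-1/2,3/2]$. Applying $I-P^0$ gives (2.1). Biorthogonality follows from uniqueness and (A.8).

The vector $\Psi^0$ has mean zero, and $\tilde\Psi^0$ annihilates polynomials of degree at most $r$. Hence (2.2) defines $\Psi^\nu$ and $\tilde\Psi^\nu$ with mean zero and supports in the same intervals. Differentiation and integration by parts preserve (2.1) and biorthogonality.

A compactly supported function in $H^\epsilon$ with mean zero generates a dyadic Bessel system; see Han (2003). Biorthogonal Bessel systems are Riesz sequences. They are complete because the local projectors $P_j^\nu$ reproduce constants, and so converge strongly to $I$ as $j\to\infty$ and to $0$ as $j\to-\infty$. This proves Lemma 1 and Theorem 1.

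PROOF OF THEOREM 2. In this proof a hat denotes the Fourier transform.

*(a)* Normalize the components by $\|\psi_a^0\|=1$. Let $\psi$ be the one with the smallest value of $\|\psi^{(m)}\|$, and call this value $\omega^m$.

Almost every coset of $2\pi\mathbb Z$ meets $[-\pi(r+1),\pi(r+1)]$ in $r+1$ points. The equation $P^0g=0$ imposes $r$ linear conditions on $\hat g$ along each coset. So it has a nonzero solution $g\in L_2$ with spectrum in this interval.

Only levels $j\ge0$ occur in the expansion of $g$. The Riesz bounds of orders $0$ and $m$ therefore give $\|g\|\le\kappa^2\omega^{-m}\|g^{(m)}\|$. Hence $\omega\le\pi(r+1)\kappa^{2/m}$. If $\kappa^2>2^m$, then (4.1) is immediate, so we may assume that $\omega\le4\pi r$.

Let $q=\lfloor m/2\rfloor$ and $h=\omega^{-q}\psi^{(q)}$. The duals of $\psi$ and its derivatives satisfy $\|\tilde\psi^0\|\le\kappa$ and $\|\tilde\psi^m\|\le\kappa\omega^{-m}$. Hölder's inequality in the frequency domain gives $\|\tilde\psi^q\|\le\kappa\omega^{-q}$. By biorthogonality, $\|h\|\ge1/\kappa$.

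Translate $h$ so that it is supported on $[-3/2,3/2]$. The $L_1$ bounds on $\psi$ and $\psi^{(m)}$ give
$$|\hat h(\xi)|\le\sqrt3\,e^{-q\ell(\xi)},\qquad\ell(\xi)=\big|\ln|\xi/\omega|\big|.\tag{A.9}$$

Let $0<t\le\omega/2$. If $x\ge\omega$, then $\ell(x+t)\ge t/(2\omega)$. If $0\le x\le\omega$, the same bound holds for $\ell(x-t)$. So for every real $x$ and $0<y<\omega/2$,
$$\frac1\pi\int\frac{y\,\ell(x+t)}{t^2+y^2}dt\ge\frac{y}{4\pi\omega}\ln\frac{\omega}{2y}.$$

The entire function $\hat h$ has exponential type at most $3/2$ and is bounded on $\mathbb R$. Therefore $\ln|\hat h(x\pm iy)|$ is at most $3y/2$ plus the Poisson integral of $\ln|\hat h|$ (Koosis 1988). Choose $y$ with $\ln(\omega/2y)=1+6\pi\omega/q$. On both lines $\operatorname{Im}\xi=\pm y$ we obtain
$$|\hat h|\le\sqrt3\,e^{-B},\qquad B=\frac{q}{8\pi e}e^{-6\pi\omega/q}.$$
By the three lines theorem this bound holds on $\mathbb R$. Also $\int|\hat h|\le C\omega$, by (A.9) and $q\ge2$. Thus $\kappa^{-2}\le\|h\|^2\le C\omega e^{-B}$, which yields (4.1).

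*(b)* We construct a uniwavelet with a sharp frequency cutoff, and then split each level into $r$ streams.

*Step 1: a kernel.* Let $M=2^J$ be the least power of two exceeding $C_1m$, where $C_1$ is a large absolute constant. Following the product idea of Ingham (1934), put
$$Q(u)=\prod_{j=0}^J\cos(2^ju)^{2M/2^j}.$$
This is an even, nonnegative, $\pi$-periodic trigonometric polynomial of degree $2M(J+1)$. For $|u|\le\pi/2$,
$$Q(u)\le Ce^{-cM|u|},\qquad Q(u)\le\cos^{2M}u,\qquad Q(u)\ge c\ \text{ if }|u|\le1/M.\tag{A.10}$$
For the first bound, when $|u|\ge\pi/(4M)$, use a factor with $\pi/4\le2^j|u|\le\pi/2$. For the last, use $\cos x\ge e^{-x^2}$ on $[-1,1]$.

*Step 2: the uniwavelet.* Let $b(\xi)$ be the multiple of $\int_\xi^\pi Q(t-\pi/2)\sin t\,dt$ with $b(0)=1$. It is an even nonnegative trigonometric polynomial. It satisfies $b(\xi)+b(\xi+\pi)=1$, and $b\ge1/2$ on $[-\pi/2,\pi/2]$. Spectral factorization gives a filter with squared modulus $b$ and real orthonormal generators $\phi,\psi$; see Daubechies (1992, ch. 6). They are supported on $[-L,L]$, where $L\le CM\ln M$.

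By (A.10), for $0\le u\le\pi/2$,
$$b(\pi/2+u)\le Ce^{-cMu}\cos^Mu\le C(1-2u/\pi)^{c'M}.$$
Also $b\le1/2$ there. A weighted geometric mean of these two bounds removes the factor $C$. Thus $b\le h^{4N}$ for some $N\ge cM$, where
$$h=\min(1,2-2\Delta/\pi),\qquad\Delta(t)=\operatorname{dist}(t,2\pi\mathbb Z).$$

We claim that
$$h(t)^2h(2t)^2\le\frac{\Delta(4t)}{4\Delta(t)}.$$
Put $z=\Delta(4t)/\pi\in[0,1]$. On the four quarters of $[0,\pi]$ the claim reads, in turn,
$$1\le1,\qquad z^2\le\frac z{2-z},\qquad z^2(1-z/2)^2\le\frac z{2+z},\qquad\frac{z^2}4\le\frac z{4-z}.$$
The middle two follow from $z(2-z)\le1$, and the last from $z(4-z)\le4$.

Multiplying the claim over $t=4^{-i}\xi$, $i\ge1$, gives $|\hat\phi(\xi)|\le\min(1,\pi/|\xi|)^N$. Consequently
$$|\hat\psi(\xi)|\le e^{-N\delta(\xi)},\qquad\delta(\xi)=\operatorname{dist}(\ln|\xi|,[\ln\pi,\ln2\pi]).\tag{A.11}$$
For large $C_1$, we have $\phi\in H^m$, and $\psi$ has more than $m$ vanishing moments.

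*Step 3: streams.* Let $r\ge Cm\ln m$ with $C$ large. Convolve the indicator of $\{0,\dots,r-1\}$ with two symmetric distributions on $\mathbb Z$. One is uniform on $|l|\le r/8$, and the other has characteristic function $Q(u/2)$. Call the resulting sequence $\zeta$. For $|u|\le\pi$,
$$|\hat\zeta(u)|\le C\rho(u),\qquad\rho(u)=r(1+r|u|)^{-2}e^{-cM|u|}.$$
On the circle $\rho*\rho\le C\rho$. Expanding the sine in its power series shows that $w=\sin(\pi\zeta/2)$ also satisfies $|\hat w|\le C\rho$.

The window $w$ is symmetric about $(r-1)/2$, vanishes at distances at least $r$ from that point, and satisfies $\sum_kw(l+kr)^2=1$. Put $u_a=\pi(a+1/2)/r$. Under these conditions the sequences
$$c_a(l)=\sqrt{2/r}\;w(l)\cos(u_a(l+1/2)),\qquad0\le a<r,$$
and their translates by multiples of $r$ form an orthonormal basis of $\ell_2(\mathbb Z)$. This is the local cosine basis of Malvar, Coifman and Meyer; see Mallat (1999, ch. 8).

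Let $g_a=\sum_lc_a(l)\psi(\cdot-l)$. Then the functions $2^{j/2}g_a(2^jx-rl)$ form an orthonormal basis of $L_2(\mathbb R)$.

*Step 4: Riesz bounds.* Put $\omega_a=2\pi-u_a$ and $d_a(\xi)=\operatorname{dist}(\xi,\pm\omega_a+2\pi\mathbb Z)$. Then
$$\big|\ln|\xi/\omega_a|\big|\le C(\delta(\xi)+d_a(\xi)).$$
This is clear when $\delta\ge1$. When $\delta=0$ it follows from $d_a(\xi)=\big||\xi|-\omega_a\big|$. In the remaining case, compare $|\xi|$ with the nearest point of $[\pi,2\pi]$.

By (A.11) and Step 3, if $C_1$ is large, then for all $|s|\le m$,
$$G_a(\xi):=|\xi/\omega_a|^s|\hat g_a(\xi)|\le C\sqrt r\,(1+rd_a(\xi))^{-2}e^{-2\delta(\xi)}.$$
Hence
$$\sum_kG_a(\xi+2\pi k/r)\le C\sqrt r,\qquad\sum_{a,j}G_a(2^j\xi)\le C\sqrt r.$$

Consider any dyadic system with translation step $r$ whose generators have Fourier moduli $G_a$. By periodization and the Cauchy–Schwarz inequality, its Bessel bound is at most $r^{-1}$ times the product of the two bounds above. This is an absolute constant.

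Apply this with $s=\pm\nu$. The system generated by $\omega_a^{-\nu}g_a^{(\nu)}$ and its biorthogonal system of primitives both have absolute Bessel bounds. So they have absolute Riesz bounds, which normalization changes only by absolute factors.

*Step 5: the chain.* We use the following result of Lemarié-Rieusset (1992). Given a scalar pair $(\phi^\nu,\tilde\phi^\nu)$ with $\phi^\nu\in H^1$, the equations
$$(\phi^\nu)'=\phi^{\nu+1}-\phi^{\nu+1}(\cdot-1),\qquad(\tilde\phi^{\nu+1})'=\tilde\phi^\nu(\cdot+1)-\tilde\phi^\nu$$
define another pair, and the two projectors satisfy (2.2).

Apply this $m$ times, starting from $(\phi,\phi)$. All supports lie in $[-L-m,L+m]$, which is contained in $[-r/2,r/2]$. Let $\Phi^\nu$ have the components $\sqrt r\,\phi^\nu(rx-a)$ for integers $-r/2\le a<r/2$, and define $\tilde\Phi^\nu$ likewise. Let $\Psi^0=\tilde\Psi^0$ have the components $\sqrt r\,g_a(rx)$, and define the other wavelets by (2.2).

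The supports are short. Identity (2.1) holds for $\nu=0$, and for the other $\nu$ by differentiation. Completeness follows as in Lemma 1. This completes the proof of Theorem 2.

PROOF OF THEOREM 3. The blockwise argument is standard, and we give it briefly.

Periodization preserves Riesz bounds. To see this, repeat a finite periodic array of coefficients over many periods on the line and divide by the number of periods. With $\|\psi_a^0\|=1$, the covariance of $\xi_T$ thus has eigenvalues between $\kappa^{-2}/n$ and $\kappa^2/n$. Gaussian concentration gives
$$E|\xi_T|^2I(|\xi_T|^2>2\sigma_T^2)\le C'n^{-1}e^{-c'|T|},$$
where $c'$ and $C'$ depend only on $\kappa$.

We always have $|\hat\lambda_Ty_T-y_T|^2\le8\sigma_T^2$. If $|\theta_T|^2\le2\sigma_T^2$, a nonzero weight forces $|\xi_T|^2>2\sigma_T^2$. Therefore
$$E|\hat\lambda_Ty_T-\theta_T|^2\le C\min(|\theta_T|^2,\sigma_T^2)+C'n^{-1}e^{-c'|T|}.\tag{A.12}$$
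The oracle's risk on the block is at least half of this minimum.

For a block in stream $a$ at level $j$, multiply (A.12) by $4^{j\nu}\|\psi_a^\nu\|^2$ and sum over all blocks. For large $A$ the remainders sum to $O(1/n)$, simultaneously for all $\nu\le m$. The scaling coefficients also contribute $O(1/n)$. By (2.2), $(P_j^0f)^{(\nu)}=P_j^\nu f^{(\nu)}\to f^{(\nu)}$, so the expansion of $f$ may be differentiated term by term. The two Riesz inequalities now give (5.1).

Finally, $\tilde\Psi^0$ annihilates polynomials of degree at most $m$. On a Hölder ball of order $\alpha\le m+1$, the squared coefficients at level $j$ therefore sum to $O(2^{-2j\alpha})$. The risk is then at most a constant multiple of
$$n^{-1}+\sum_{j\ge0}4^{j\nu}\min(2^{-2j\alpha},2^j/n)=O(n^{-2(\alpha-\nu)/(2\alpha+1)}).$$
This completes the proof of Theorem 3.
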